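# Tempo drift of the Forward estimation under weak noise, and coherency of inverse Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score follower is time-coherent if it respects the nominal durations when all states have the same likelihood. This paper studies log-likelihoods that agree only up to independent Gaussian white noises of small amplitude $\beta$. We consider continuous-time linear semi-Markov chains with a periodic rhythm and smooth, light-tailed occupancy densities. We prove that the long-run tempo of the Forward estimation is $1+A\beta^4+o(\beta^4)$ times the prior tempo, where $A$ is explicit in the first three cumulants of the durations. Within this class, a duration-indexed family cancels the drift at this order on all periodic scores if and only if its first three cumulants are those of an inverse Gaussian process. The proof views the posterior as a directed polymer and shows that the weak-noise asymptotics of its free energy can be differentiated.

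## 1. INTRODUCTION

A musical performance is a succession of notes whose order and nominal durations are written in a score. Real-time alignment estimates at every instant which note is being played. Hidden semi-Markov models are a standard tool for this task [1]: each note is a hidden state, and a prior distribution describes how long it lasts.

Cuvillier [2] asked how these priors should depend on the nominal durations. He proposed to test them on observations that cannot tell the states apart, since the inference should then follow the score. He argued for the Forward estimation with log-concave priors, and later related coherency to Lévy processes [3].

That test assumes exactly equal likelihoods. When the instrument is masked or absent and the system is not told so, the likelihoods are at best equal in distribution. Does the follower still keep the tempo? We show that in general it does not, although the noise favors no state. For weak white noise, periodic rhythms and regular priors (definition 1), we compute the drift and find all priors that cancel its leading term. A note of nominal duration $l$ must have mean $l$, variance $al$ and third cumulant $3a^2l$, with the same $a$ for all notes. Brownian first-passage times have these cumulants.

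Section 2 presents the model and earlier work on polymers. Section 3 states the criterion and the formula for the drift, which section 4 proves. Section 5 derives the coherent priors and treats an unknown tempo.

## 2. BACKGROUND & MOTIVATION

### Semi-Markov chains with a periodic rhythm

Time is continuous, which idealizes analysis frames much shorter than the notes. The durations $X_1,X_2,\dots$ are independent, and $X_j$ has occupancy density $d_j$. Put $t_0=0$, $t_j=X_1+\dots+X_j$, and $S_t=j$ for $t_{j-1}\le t<t_j$. Expectation over the durations is denoted by $E$.

The rhythm is periodic: $d_{j+q}=d_j$. Each period is called a *bar*, and bar $n$ ends at $T_n=t_{nq}$. Let $\mu_j,\sigma_j^2,\kappa_j$ be the first three cumulants of $d_j$. We use five sums over one bar:
$$M=\sum\mu_j,\quad V=\sum\sigma_j^2,\quad \kappa=\sum\kappa_j,\quad Q=\sum\mu_j^2,\quad R=\sum\mu_j\sigma_j^2 .$$

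**Definition 1.** A density $d$ is *regular* if it is positive and $C^2$ on $(0,\infty)$, and $d\,e^{\varepsilon\Lambda_d}\in L^1\cap L^2$ for some $\varepsilon>0$, where
$$\Lambda_d(x)=1+x+\sup_{x/2\le y\le 2x}\big(|y(\log d)'(y)|+|y^2(\log d)''(y)|\big).$$

Examples are Gamma laws of shape greater than $1/2$, Weibull laws of shape at least $1$, normal laws conditioned to be positive, and inverse Gaussian laws. Heavy-tailed laws, which [2] also discards, are not regular.

### Directed polymers

The posterior law of a path observed in noise is a directed polymer; see [4, 5] for recent uses of this correspondence in tracking. With identical exponential durations, our model is the exactly solvable O'Connell–Yor polymer [6, 7]. For the simple random walk polymer, Nakashima [8] found the leading term of the free energy at weak noise, using the scaling limit of Alberts, Khanin and Quastel [9]. Proposition 1 below adapts his result to semi-Markov chains.

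This does not give the tempo, which is a derivative of the free energy. Convexity turns an error $o(\beta^4)$ on the free energy into an error $o(\beta^2)$ on its derivative, and this hides the effect we seek. Proposition 2 removes this obstacle. Its use of an exact symmetry of the noise is akin to the shear argument of Bakhtin and Dow [10]. To our knowledge, the weak-noise correction to the velocity had not been proved for a one-dimensional polymer outside solvable models and cases where a symmetry makes it vanish.

We borrow the following facts. Let $\xi$ be a space-time white noise, and let $\mathcal Z(s,x)$ solve
$$\partial_s\mathcal Z=\tfrac v2\partial_x^2\mathcal Z+m\mathcal Z\xi,\qquad \mathcal Z(0,\cdot)=\delta_0 .$$
Put $\mathcal Z(s)=\int\mathcal Z(s,x)\,dx$, and let $\rho_s$ be the centered normal density of variance $vs$. The Wiener chaos kernels of $\mathcal Z(\tau)$ are $\prod_r m\rho_{s_r-s_{r-1}}(x_r-x_{r-1})$. The Chapman–Kolmogorov equation holds, and $\mathcal Z(1,x)/\rho_1(x)$ has mean one and a finite variance independent of $x$ [9]. With $\Gamma=m^4/(24v)$ and $0<\alpha<1$,
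$$\lim_{\tau\to\infty}\frac{\mathbb E\log\mathcal Z(\tau)}\tau=-\Gamma,\qquad \lim_{\tau\to\infty}\frac{\log\mathbb E\,\mathcal Z(\tau)^\alpha}\tau=-\alpha(1-\alpha^2)\Gamma. \tag{1}$$
Up to scaling, the first limit is in [8] and rests on [11]. The second is the case of flat initial data in [12], read backward in time.

## 3. CRITERION OF COHERENCY UNDER NOISE

### Hypothesis of noisy non-discriminative observation

Suppose the states have orthogonal templates of equal amplitude $\beta$, and the system receives white noise only. The log-likelihood ratio of a path is then
$$H(t)=\beta\sum_j\big[B_j(t_j\wedge t)-B_j(t_{j-1}\wedge t)\big]-\tfrac12\beta^2t,$$
where the $B_j$ are independent two-sided standard Brownian motions. Expectation over this noise is denoted by $\mathbb E$. The posterior state probabilities are
$$F_j(t)=\frac{E[e^{H(t)};S_t=j]}{Z(t)},\qquad Z(t)=E\,e^{H(t)} .$$
The Forward estimate $\hat s_t$ is any maximizer of $F_j(t)$. It is read at integer times, and all limits in $t$ are taken along the integers. The case $\beta=0$ is the non-discriminative observation of [2].

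### Ideal behavior under noise

The decoding times are now random, so we ask only that the long-run tempo be right.

**Criterion.** A family $(d_l)_{l\in L}$ is *coherent under weak noise* if, for every periodic score $(l_j)$ with values in $L$, the chain with $d_j=d_{l_j}$ satisfies almost surely
$$\limsup_{t\to\infty}\Big|\frac{l_1+\dots+l_{\hat s_t}}t-1\Big|\le o(\beta^4).$$

Here and below, $o(\beta^4)$ is deterministic and refers to $\beta\to0$ for a fixed model.

### Failure of common priors

Our main result explains the exponent in the criterion.

**Theorem 1.** Let the rhythm be periodic and the densities regular. For every small enough $\beta>0$, almost surely,
$$\limsup_{t\to\infty}\Big|\frac{\mu_1+\dots+\mu_{\hat s_t}}t-1-A\beta^4\Big|\le o(\beta^4),$$
where
$$A=\frac{Q^2}{24M^2}\Big(\frac{4MR}{QV}-\frac{M\kappa}{V^2}-1\Big). \tag{2}$$
Moreover $t^{-1}\log Z(t)$ converges almost surely to a constant $-\beta^4Q^2/(24MV)+o(\beta^4)$.

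For equal notes ($q=1$), the coefficient is
$$A=\frac{\mu^2}{24}\Big(3-\frac{\mu\kappa}{\sigma^4}\Big). \tag{3}$$
Every regular Gamma prior therefore rushes, with $A=\mu^2/24$ whatever its variance. This includes the Markov chain with exponential durations. Yet that chain is exactly time-coherent when $\beta=0$, since $S_t-1$ is Poisson with mode $\lfloor t/\mu\rfloor$.

The exponential case also provides a check. For $\mu=1$, the formula of [7] gives the tempo $\beta^2/\psi'(x)$, where $\psi$ is the digamma function and $\psi(x)=\log\beta^{-2}$. Its expansion is $1+\beta^4/24+o(\beta^4)$.

## 4. TEMPO OF THE FORWARD ESTIMATION

This section proves theorem 1. Throughout, $\beta$ is small and $C$ denotes positive constants independent of $\beta$. We write $\|\cdot\|_r$ for the $L^r$ norm over the noise and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

### Changing the tempo by changing the noise level

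Let $K(\theta)=\log E\,e^{\theta T_1}$, which is analytic near $0$. Let $E_\theta$, $Q(\theta)$ and $V(\theta)$ refer to the tilted densities, proportional to $e^{\theta x}d_j(x)$. Put $W_n=E_\theta\,e^{H(T_n)}$.

Jensen's inequality gives $-\beta^2nK'(\theta)/2\le\mathbb E\log W_n\le0$. The ratio $W_{n+n'}/W_n$ is an average, over the value of $T_n$, of copies of $W_{n'}$ that are independent of the averaging weights. By Jensen's inequality again, $\mathbb E\log W_n$ is superadditive. We define the *gap*
$$\gamma(\theta)=-\lim_n\tfrac1n\mathbb E\log W_n=-\sup_n\tfrac1n\mathbb E\log W_n .$$
The free energy
$$f(\theta)=K(\theta)-\gamma(\theta)=\lim_n\tfrac1n\mathbb E\log E\,e^{\theta T_n+H(T_n)}$$
is convex. In particular $\gamma$ is continuous.

Now use $c=\sqrt{K'(\theta)}$ as parameter, and divide all durations by $c^2$. The durations $y=(y_1,\dots,y_q)$ of a bar then have density
$$g_c(y)=c^{2q}e^{\theta c^2|y|-K(\theta)}\prod_jd_j(c^2y_j),\qquad |y|=\sum_jy_j .$$
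Its length $|y|$ has mean one for every $c$. By Brownian scaling, the law of $W_n$ is unchanged if the noise level becomes $b=\beta c$. We drive all these rescaled models by the same Brownian motions. Until the last subsection, $T_n,H,W_n,E$ refer to them, and $\partial$ means $\partial/\partial c$.

Put $\Lambda(y)=\sum_j\Lambda_{d_j}(My_j)$. On a short compact interval $U$ centered at $\sqrt M$, for $\nu=0,1,2$,
$$|\partial\log g_c|+|\partial^2\log g_c|\le C\Lambda,\qquad e^{|y|/C}|\partial^\nu g_c|\le G:=Cg_{\sqrt M}\,e^{\varepsilon\Lambda/2}. \tag{4}$$
The first bound is direct differentiation. The second follows by integrating it, once $U$ is short enough. By regularity, $\Lambda$ has an exponential moment under $G$, and the image of $G$ under $y\mapsto|y|$ has a density in $L^2$. This envelope justifies the differentiations under integrals below.

Let $p_c$ be the density of $|y|$.

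**Lemma 1.** The following hold uniformly for $c\in U$.

(a) $\|\partial^\nu p_c^{*n}\|^2\le Cn^{-1/2}$ for $\nu\le2$ and $n\ge1$. The local central limit theorem holds for $p_c^{*n}$ in the supremum norm.

(b) If $\tilde c=c\sqrt u\in U$, then
$$p_c^{*n}(nu)=u^{-1}e^{-nI(c,u)}p_{\tilde c}^{*n}(n),\qquad|\partial^2I(c,u)|\le C(u-1)^2 .$$

*Proof.* Let $\varphi_c$ be the Fourier transform of $p_c$, and put $\chi(\omega)=\min(1,\omega^2)$. Taylor's formula near $0$ and compactness of $\{p_c\}$ in $L^1$ give $|\varphi_c|\le e^{-\chi/C}$. Since the mass and mean of $p_c$ do not depend on $c$, we have $|\partial\varphi_c|+|\partial^2\varphi_c|\le C\chi$. Thus, for $n\ge3$,
$$|\partial^\nu(\varphi_c^n)|\le C(1+n\chi)^2|\varphi_c|^{n-2}\le C|\varphi_c|e^{-n\chi/C}.$$
By (4), each $\partial^\nu\varphi_c$ is bounded in $L^2\cap L^\infty$. Plancherel's formula and Fourier inversion give (a).

Changing the tilt from $\theta$ to the value $\tilde\theta$ associated with $\tilde c$ gives the identity in (b), with
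$$I=K(\theta)-K(\tilde\theta)-(\theta-\tilde\theta)K'(\tilde\theta).$$
This is smooth in $(c,u)$ and vanishes to second order at $u=1$ for every $c$. So does $\partial^2I$. ∎

### Moment estimates

Let $z_n$ be the density of the measure $E[e^{H(T_n)};T_n\in dt]$.

**Lemma 2.** Fix $\tau>0$. For $2\le n\le\tau\beta^{-4}$, $c\in U$, $\nu\le2$ and $t>0$,
$$\|W_n\|_2\le C_\tau,\qquad\|\partial^\nu z_n(t)\|_{10}\le C_\tau n^{-1/2}.$$

*Proof.* If bar $n$ starts at $s$ with durations $y$, its weight is $e_n(s,y)=e^{b\Delta-b^2|y|/2}$, where $\Delta$ is normal with variance $|y|$. The covariance $\ell$ of two such $\Delta$ is the time the two paths spend together in the same note. It is at most $\min(|y|,|y'|)$, and it vanishes if $|s-s'|>|y|+|y'|$.

Put $\zeta_n(s,y)=g_c(y)(e_n(s,y)-1)$. At parameters $c,c'$, two such variables have covariance $g_c(y)g_{c'}(y')(e^{\beta^2cc'\ell}-1)$. Differentiating and using (4), we get
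$$|\mathbb E\,\partial^\nu\zeta_n(s,y)\,\partial^\nu\zeta_n(s',y')|\le C\beta^2G(y)G(y')\mathbf 1_{|s-s'|\le|y|+|y'|}.$$
Define $\Xi_n\phi(t)=\int\zeta_n(t-|y|,y)\phi(t-|y|)\,dy$. For deterministic $\phi$, the inequalities of Minkowski and Young give respectively
$$\mathbb E\|(\partial^\nu\Xi_n)\phi\|^2\le C\beta^2\|\phi\|^2,\qquad \sup_\omega\mathbb E\big|\widehat{(\partial^\nu\Xi_n)\phi}(\omega)\big|^2\le C\beta^2\|\phi\|^2. \tag{5}$$
For $\phi=\delta_0$, both left sides are at most $C\beta^2$.

Since $z_n=p_c*z_{n-1}+\Xi_nz_{n-1}$ and $z_0=\delta_0$,
$$z_n=p_c^{*n}+\sum_{k=1}^np_c^{*(n-k)}*\Xi_kz_{k-1}. \tag{6}$$
The operator $\Xi_k$ is centered and independent of the earlier bars. So the terms of (6) are orthogonal, also after differentiation. Put $\mathcal N_n=\sum_{\nu\le2}\mathbb E\|\partial^\nu z_n\|^2$ and $\mathcal N_0=1$. Leibniz's rule, Plancherel's formula, (5) and lemma 1(a) yield
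$$\mathcal N_n\le Cn^{-1/2}+C\beta^2\sum_{k<n}(n-k)^{-1/2}\mathcal N_k .$$
Iterating and comparing with the coefficients of $(1-x)^{-(r+1)/2}$, we obtain
$$\mathcal N_n\le Cn^{-1/2}\sum_{r\ge0}\frac{(C\beta^2\sqrt n)^r}{\sqrt{r!}}\le C_\tau n^{-1/2}.$$
Integrating (6) and using (5) at $\omega=0$ gives $\mathbb EW_n^2\le1+C\beta^2\sum_{k<n}\mathcal N_k\le C_\tau$.

Next split the bars at $n'=\lfloor n/2\rfloor$, so that $z_n(t)=\int z_{n'}(s)\tilde z(s)\,ds$. The factors are independent. For each $s$, the variable $\tilde z(s)$ has the law of $z_{n-n'}(t-s)$, jointly in $c$. The Cauchy–Schwarz inequality gives
$$\|\partial^\nu z_n(t)\|_2\le C(\mathcal N_{n'}\mathcal N_{n-n'})^{1/2}\le C_\tau n^{-1/2}.$$
Finally, the Ornstein–Uhlenbeck operator with correlation $1/3$ sends the weights at level $3\beta$ to those at level $\beta$. It commutes with $\partial$, and it is a contraction from $L^2$ to $L^{10}$ by Nelson's hypercontractivity theorem. Apply the last bound at level $3\beta$, with $81\tau$ in place of $\tau$. ∎

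Negative moments follow from an argument of Talagrand, used for polymers in [13].

**Lemma 3.** Let $W$ be the average of $e^{H(T_n)}$ under any probability law on paths. Suppose the same average at noise level $\sqrt2\,b$ has second moment at most $D$. Then $\|1/W\|_r$ is bounded in terms of $D$ and $r$ only, for every finite $r$.

*Proof.* If $\ell$ is the total overlap of two independent paths, the hypothesis reads $Ee^{2b^2\ell}\le D$. Hence $\mathbb EW^2\le D$, and the Cameron–Martin gradient satisfies $\mathbb E|\nabla W|^2=E[b^2\ell e^{b^2\ell}]\le D$.

By the Paley–Zygmund and Markov inequalities, the event $\{W\ge1/2,\ |\nabla W|^2\le8D^2\}$ has probability at least $1/(8D)$. On it, $|\nabla\log W|\le6D$. Since $\log W$ is convex in the noise, it is at least $-\log2-6Dx$ within Cameron–Martin distance $x$ of this event. Gaussian isoperimetry gives a Gaussian lower tail for $\log W$. ∎

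Thus $\log W_n$ is bounded in $L^2$ in the range of lemma 2. Now take $N=\lfloor\beta^{-4}\rfloor$ and put
$$w(c)=z_N(N)/p_c^{*N}(N).$$
This is the average of $e^{H(T_N)}$ over paths conditioned on $T_N=N$. The quantity $\sqrt N\,p_c^{*N}(N)=\sqrt N\,\mathbb Ez_N(N)$ is bounded below by lemma 1 and has two bounded derivatives by lemma 2. Lemmas 2 and 3, with Hölder's inequality, give
$$\|w\|_4+\|1/w\|_2+\|\partial^2\log w\|_4+|\partial^2\log p_c^{*N}(N)|\le C. \tag{7}$$

### Value of the gap

**Proposition 1.** For each $\theta$ near $0$,
$$\lim_{\beta\to0}\frac{\gamma(\theta)}{\beta^4}=h(\theta):=\frac{Q(\theta)^2}{24V(\theta)} .$$

*Proof.* Fix $c$ in the interior of $U$. Let $m_j$ be the rescaled mean durations, $m^2=\sum m_j^2$, and $v$ the variance of the rescaled bar length. Then $b^4\Gamma=\beta^4h(\theta)$, so we must show $\gamma/b^4\to\Gamma$.

*Scaling limit.* Take independent white noises $\xi_1,\dots,\xi_q$. Realize the Brownian motion of note $j$ in bar $n$ as
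$$dB(t)=b^{-3}\xi_j\big(((n-1)b^4,nb^4]\times dx\big),\qquad x=b^2(t-n).$$
Consider the chaos kernel of order $k$ of $W_{\lfloor\tau b^{-4}\rfloor}$ at points $(s_r,x_r,j_r)$ with $0<s_1<\dots<s_k<\tau$. It equals $b^{-2k}$ times the probability that, for every $r$, the chain is in note $j_r$ of bar $n_r=\lceil s_rb^{-4}\rceil$ at time $n_r+b^{-2}x_r$.

Given the durations $y$ of such a bar, its starting time must lie in an interval of length $y_{j_r}$. By the local limit theorem and dominated convergence, the kernel tends to $\prod_rm_{j_r}\rho_{s_r-s_{r-1}}(x_r-x_{r-1})$. This is the kernel of $\mathcal Z(\tau)$ for $m\xi=\sum m_j\xi_j$.

The convergence holds in $L^2$. Indeed, let $\ell_n$ be the overlap of two independent paths in bar $n$. Given the bars up to $n'<n$, each moment of $\ell_n$ is $O((n-n')^{-1/2})$, because lemma 1(a) bounds the density of the lag between the paths. So the bars $n_1\le\dots\le n_k$ contribute at most
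$$C_kb^{2k}\prod_r(1+n_r-n_{r-1})^{-1/2}$$
to the squared norm, with $n_0=0$. The region where some $s_r-s_{r-1}<\eta$ thus contributes $O(\sqrt\eta+b^2)$. Elsewhere the kernels are uniformly bounded, and Kolmogorov's maximal inequality makes their $L^1$ mass at large $|x_r|$ uniformly small.

Lemma 2 at level $2\beta$ bounds the squared norm of the $k$-th chaos by $C_\tau4^{-k}$. Therefore $W_{\lfloor\tau b^{-4}\rfloor}\to\mathcal Z(\tau)$ in $L^2$. If the chain starts at time $b^{-2}x$, the limit is likewise $\mathcal Z_x(\tau)$, the total mass of the solution started from $\delta_x$.

*Upper bound on $\gamma$.* The logarithms are uniformly integrable. By superadditivity,
$$\limsup_{b\to0}\gamma/b^4\le-\tau^{-1}\mathbb E\log\mathcal Z(\tau),$$
and the right side tends to $\Gamma$ by (1).

*Lower bound on $\gamma$.* We use fractional moments, as in [14, 8]. In this step the constants do not depend on $\tau\ge1$. Alternate short blocks of $\lfloor b^{-4}\rfloor$ bars with long blocks of $\lfloor\tau b^{-4}\rfloor$ bars. Let $\overline W$ be the total weight of $k$ such pairs after averaging out the noise of the short blocks. By Jensen's inequality, this averaging can only increase the expected logarithm.

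Divide the axis of $T_n-n$ into cells of length $b^{-2}$. For large $n$,
$$p_c^{*n}(n+x\sqrt n)\le Cn^{-1/2}e^{-|x|}.$$
Indeed, tilting $p_c$ by $\pm n^{-1/2}$ gives a dilation of a nearby $p_{c'}$, to which lemma 1 applies. So a short block has transition density at most $Cb^2e^{-|i-i'|}$ from cell $i$ to cell $i'$.

Let $Y_i$ be the weight of a long block that starts uniformly in cell $0$ and ends in cell $i$. Sum over the sequences of cells, and use $(\sum x_i)^\alpha\le\sum x_i^\alpha$ and the independence of the blocks. This gives
$$\mathbb E\overline W^\alpha\le\Big(C_\alpha\sum_i\mathbb EY_i^\alpha\Big)^k .$$
For $|i|>\tau^2$, Chernoff's bound gives $\mathbb EY_i^\alpha\le(\mathbb EY_i)^\alpha\le Ce^{\alpha(C\tau-|i|)}$. Each other term is at most $\mathbb E(\sum_iY_i)^\alpha$, which tends to $\mathbb E(\int_0^1\mathcal Z_x(\tau)dx)^\alpha$.

This limit is at most $C\,\mathbb E\mathcal Z(\tau+1)^\alpha$. To see it, write $\mathcal Z(\tau+1)=\int\mathcal Z(1,x)\mathcal Z_x(\tau)dx$ with independent factors. Given the second factor, this has mean $J=\int\rho_1(x)\mathcal Z_x(\tau)dx$ and $L^2$ norm at most $CJ$. So it exceeds $J/2$ with conditional probability at least $1/C$, and $J\ge C^{-1}\int_0^1\mathcal Z_x(\tau)dx$.

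Since $\mathbb E\log\overline W\le\alpha^{-1}\log\mathbb E\overline W^\alpha$, we conclude that
$$\liminf_{b\to0}\frac\gamma{b^4}\ge-\frac{\log\big(C_\alpha[\tau^2\,\mathbb E\mathcal Z(\tau+1)^\alpha+e^{\alpha(C\tau-\tau^2)}]\big)}{\alpha(\tau+1)} .$$
Let $\tau\to\infty$, use (1), and let $\alpha\to0$. ∎

### Slope of the gap

The next result is the main step. A change of $c$ perturbs the law of every bar, so a direct estimate costs a constant per bar. But $c$ leaves the mean bar length fixed. After integrating over a block of $\beta^{-4}$ bars, the cost is only a constant per block.

**Proposition 2.** On an interval around $\sqrt M$ that does not depend on $\beta$, the function $c\mapsto Cc^2-\gamma/\beta^4$ is convex.

*Proof.* Choose the interval $U'$ and $\delta>0$ so that $c\sqrt u\in U$ whenever $c\in U'$ and $|u-1|\le\delta$. Cut $kN$ bars into $k$ blocks of $N=\lfloor\beta^{-4}\rfloor$ bars. Let $Nu_i$ be the length of block $i$, and call the block *typical* if $|u_i-1|\le\delta$.

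The *skeleton* of a path records the lengths of its typical blocks and all the durations in its other blocks. Integrating out the remaining variables gives
$$W_{kN}(c)=\int\exp\Big(\sum_{i=1}^k\lambda_i(c)\Big)\,d(\text{skeleton}),$$
with a reference measure independent of $c$. We first bound $\partial^2\lambda_i$ from below.

*Typical blocks.* Here $e^{\lambda_i(c)}=p_c^{*N}(Nu_i)\,w_i(c)$, where $w_i$ is the average noise weight given the endpoints of the block. Given these endpoints, the durations have density proportional to $\prod_jd_j(c^2y_j)$. Dividing time by $u_i$ shows that $w_i(c)$ has the law of $w(c\sqrt{u_i})$, jointly in $c$. Put $\Psi_i=N(u_i-1)^2$. Lemma 1(b) and (7) give
$$|\partial^2\log p_c^{*N}(Nu_i)|\le C(1+\Psi_i).$$

*Other blocks.* Here
$$\lambda_i(c)=\sum\log g_c(y)+\beta c\Delta-\tfrac12\beta^2c^2Nu_i,$$
where the sum is over the bars of the block and $\Delta$ is the noise collected along it. The noise term is linear in $c$. Put $\Psi_i=\sum\Lambda(y)$. Then (4) gives $|\partial^2\lambda_i|\le C\Psi_i$.

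In both cases, for all $c'\in U'$,
$$\partial^2\lambda_i(c')\ge-C(1+\Psi_i)-D_i(c'),\qquad D_i(c')=\mathbf 1_{\{i\text{ typical}\}}|\partial^2\log w_i(c')| . \tag{8}$$

Fix $c\in U'$, and let $\langle\cdot\rangle$ be the average over paths weighted by $e^{H(T_{kN})}/W_{kN}$. We bound the two random terms of (8) under this law.

For a small fixed $\eta>0$ we have $Ee^{\eta\Psi_i}\le C$. On typical blocks this follows from Chernoff's bound $P(|u_i-1|\ge x)\le2e^{-Nx^2/C}$, valid for $x\le\delta$. By Cauchy–Schwarz, the other blocks contribute at most
$$(2e^{-N\delta^2/C})^{1/2}(Ee^{2\eta\Lambda})^{N/2},$$
which is bounded if $\eta$ is small. Superadditivity and lemma 3 give $\mathbb E\log W_{kN}\ge-Ck$. Two applications of Jensen's inequality now yield
$$\eta\,\mathbb E\Big\langle\sum_i\Psi_i\Big\rangle\le\mathbb E\log\big\langle e^{\eta\sum\Psi_i}\big\rangle\le\log Ee^{\eta\sum\Psi_i}-\mathbb E\log W_{kN}\le Ck. \tag{9}$$

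Next, condition on the Brownian motions outside block $i$. Let $\pi$ be the law of its endpoints when its own noise weight is replaced by $1$, conditioned on the block being typical. Then
$$\langle D_i(c')\rangle\le\frac{\int D_i(c')w_i(c)\,d\pi}{\int w_i(c)\,d\pi}\le\int D_i(c')w_i(c)\,d\pi\int w_i(c)^{-1}d\pi .$$
The law $\pi$ is independent of the noise of block $i$. So Hölder's inequality and (7) give
$$\mathbb E\langle D_i(c')\rangle\le C. \tag{10}$$

Finally, let $c\pm x\in U'$. The Cauchy–Schwarz and Jensen inequalities give
$$\log\frac{W_{kN}(c+x)W_{kN}(c-x)}{W_{kN}(c)^2}\ge\sum_i\big\langle\lambda_i(c+x)+\lambda_i(c-x)-2\lambda_i(c)\big\rangle .$$
Each second difference equals $x^2\int_{-1}^1(1-|s|)\,\partial^2\lambda_i(c+sx)\,ds$. By (8)–(10), the right side has expectation at least $-Ckx^2$. Divide by $kN$ and let $k\to\infty$. The second difference of $\gamma$ in the variable $c$ is then at most $C\beta^4x^2$, and $\gamma$ is continuous. ∎

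When convex functions converge pointwise to a $C^1$ function, they converge locally uniformly, and so do their one-sided derivatives. Propositions 1 and 2 therefore give, uniformly for $\theta$ near $0$,
$$f=K-\beta^4h+o(\beta^4),\qquad f'_\pm=K'-\beta^4h'+o(\beta^4). \tag{11}$$

### From the gap to the estimate

*Proof of theorem 1.* We return to the original time scale. By (11), $f$ is increasing near $0$ and has a zero
$$\theta_*=\beta^4h(0)/M+o(\beta^4)>0 .$$
Put $u_\pm=f'_\pm(\theta_*)$. Since $Q'(0)=2R$ and $V'(0)=\kappa$,
$$u_\pm=M+V\theta_*-\frac{\beta^4}{24}\Big(\frac{4QR}V-\frac{Q^2\kappa}{V^2}\Big)+o(\beta^4)=M(1-A\beta^4)+o(\beta^4). \tag{12}$$
It remains to show that the estimate lies between bars $t/u_+$ and $t/u_-$, up to $o(t)$.

*Upper bound for each bar.* Put $Z_n(t)=E[e^{H(t)};T_{n-1}\le t<T_n]$. For $\theta$ near $0$ and $x\ge0$, we have $P(T_1>x)\le Ce^{-\theta x}$. Averaging out the noise of bar $n$ and using superadditivity gives
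$$\mathbb E\log Z_n(t)\le C-\theta t+(n-1)f(\theta). \tag{13}$$

*Lower bound for the total weight.* For integers $k\in[Mn/2,2Mn]$, put
$$P_k=E[e^{H(T_n)};k<T_n\le k+1].$$
Then $Ee^{\theta_*T_n+H(T_n)}\le\sum_ke^{\theta_*(k+1)}P_k+P_*$, where the remainder satisfies $\mathbb EP_*\le Ce^{-n/C}$ because $\theta_*$ is small. The expected logarithm of the left side is $nf(\theta_*)+o(n)=o(n)$.

Each $\log P_k$ is $\beta\sqrt{k+1}$-Lipschitz in the Cameron–Martin norm. By Gaussian concentration, the largest of their deviations from their means has expectation $O(\sqrt{n\log n})$. Hence some $k$ satisfies
$$\mathbb E\log P_k\ge-\theta_*k-o(n).$$

Consider the paths made of $\lceil t/k\rceil$ groups of $n$ bars, each group having length in $(k,k+1]$. By the superadditivity argument, their total weight has expected logarithm at least $\lceil t/k\rceil\,\mathbb E\log P_k$. These paths end after $t$. So the conditional expectation of their weight, given the noise up to $t$, is at most $Z(t)$. Apply Jensen's inequality, let $t\to\infty$, and then let $n\to\infty$:
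$$\liminf_{t\to\infty}t^{-1}\mathbb E\log Z(t)\ge-\theta_* . \tag{14}$$

*Conclusion.* The variables $\log Z(t)$ and $\log Z_n(t)$ are $\beta\sqrt t$-Lipschitz. By Gaussian concentration and the Borel–Cantelli lemma, they are almost surely within $t^{3/4}$ of their means for all large $t$ and all $n\le2t/M$. The bars $n>2t/M$ have total expected weight at most $Ce^{-t/C}$. By Markov's inequality and Borel–Cantelli, their weight is eventually exponentially smaller than $e^{-\theta_*t}$.

Thus (13) at $\theta_*$ and (14) give $t^{-1}\log Z(t)\to-\theta_*$, which is the second claim. Moreover, for each fixed $\theta$ and uniformly in $n\le2t/M$,
$$\log\frac{Z_n(t)}{Z(t)}\le(n-1)f(\theta)-(\theta-\theta_*)t+o(t).$$
Fix a small $\eta>0$.

- For $n-1\le t/(u_++\eta)$, choose $\theta>\theta_*$ with $0<f(\theta)\le(\theta-\theta_*)(u_++\eta/2)$.
- For $n-1\ge t/(u_--\eta)$, choose $\theta<\theta_*$ with $f(\theta)\le(\theta-\theta_*)(u_--\eta/2)$.

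In both ranges the posterior probability is exponentially small in $t$. The most likely state has probability at least $1/(Ct)$, so it lies in neither range. Letting $\eta\to0$, all limit points of $(\mu_1+\dots+\mu_{\hat s_t})/t$ belong to $[M/u_+,M/u_-]$. Equation (12) ends the proof. ∎

## 5. COHERENT PRIORS OF DURATION

### Coherency of inverse Gaussian distributions

A Brownian motion with unit drift and variance $a$ per unit time first reaches level $l$ at a time with density
$$\frac l{\sqrt{2\pi ax^3}}\exp\Big(-\frac{(x-l)^2}{2ax}\Big). \tag{15}$$
This is the inverse Gaussian law [15]. Its cumulant generating function is $\frac la(1-\sqrt{1-2a\theta})$.

**Theorem 2.**

(a) A family $(d_l)_{l\in L}$ of regular densities is coherent under weak noise if and only if there is $a>0$ such that, for all $l\in L$,
$$\mu_l=l,\qquad\sigma_l^2=al,\qquad\kappa_l=3a^2l .$$
In particular, the family (15) is coherent.

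(b) A regular density and all its small exponential tilts have $A=0$ on equal notes if and only if the density is inverse Gaussian.

*Proof.* (a) On the constant score $l$, theorem 1 shows that the relative tempo tends to $l/\mu_l$ as $\beta\to0$. So coherency requires $\mu_l=l$. It is then equivalent to $A=0$ for every bar, that is,
$$4MRV-M\kappa Q-QV^2=0 .$$
Take a bar with $x$ notes of duration $l$ and $y$ notes of duration $l'\ne l$. The five sums are linear in $(x,y)$. The identity holds for all positive integers $x,y$, so it holds as a polynomial identity.

At $(x,y)=(l',-l)$ we have $M=0$ and $Q=ll'(l-l')\neq0$. Hence $V=0$ there, which means $\sigma_l^2/l=\sigma_{l'}^2/l'$. Call this common ratio $a$. Formula (3) then forces $\kappa_l=3a^2l$.

Conversely, these conditions give $V=aM$, $R=aQ$ and $\kappa=3a^2M$. The bracket in (2) is $4-3-1=0$.

(b) By (3), the condition reads $K'K'''=3(K'')^2$ near $0$. Equivalently, $K''/(K')^3$ is constant. The solutions are $K'(\theta)=l(1-2a\theta)^{-1/2}$ with $l,a>0$, and these are the laws (15). ∎

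The criterion thus forces the first three cumulants to be additive in the nominal duration. This supports the Lévy models of [3] without assuming them. Exponential tilting is the change of tempo produced by conditioning a long passage on its total length, so (b) singles out the inverse Gaussian law when such changes are allowed. This law is not log-concave, and the prescription differs in that respect from the one in [2].

### The case of an unknown tempo

With a fixed prior tempo, the drift is small. When the tempo is inferred as well, the long-run effect does not vanish with $\beta$.

**Proposition 3.** Consider finitely many periodic models with regular densities, each with positive prior probability. For every small enough $\beta>0$, their posterior almost surely concentrates on those that minimize $Q^2/(MV)$.

In particular, suppose the models are indexed by distinct factors $r>0$, which multiply all means by $r$ and all variances by $r^p$. The posterior concentrates on the fastest tempo if $p<3$, and on the slowest if $p>3$.

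*Proof.* The posterior weight of a model is proportional to its prior probability times its $Z(t)$. The first claim follows from the last assertion of theorem 1. In the second situation, $Q^2/(MV)$ is proportional to $r^{3-p}$. ∎

Stretching all durations corresponds to $p=2$, so arbitrarily weak noise eventually drives such a follower to its fastest tempo. Changing the Brownian drift in (15) corresponds to $p=3$, for which all tempi tie at order $\beta^4$.

## 6. CONCLUSION & PERSPECTIVES

This paper tests time-coherency against noise in the likelihoods. For regular priors and periodic rhythms in continuous time, weak white noise shifts the tempo of the Forward estimation by an explicit term of order $\beta^4$. That term vanishes on all periodic scores exactly when the priors share the first three cumulants of an inverse Gaussian process.

Several questions remain open. Theorem 1 locates all limit points of the tempo but does not prove that there is only one, and it leaves the higher-order terms undetermined. The proof of proposition 2 uses Brownian scaling, so the discrete-time chain needs another argument. Aperiodic rhythms and noise shared by repeated pitches are further cases of practical interest.
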